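# Graphical Stability of Bregman Resolvents and Rigidity of the Bregman Proximal Point Method

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a Legendre function on a reflexive Banach space $X$. With a view to the perturbation analysis of Eckstein's proximal point method, Butnariu, Resmerita and Sabach asked whether $(\nabla f+A)^{-1}$ is stable under graphical convergence of arbitrary maximal monotone operators $A$. We show that it is: weakly for every $f$, and in norm when $f$ is totally convex. Is the method itself stable uniformly in the step size, as it is in Hilbert space? We run it over a unit time interval, with an integrable right-hand side, for operators whose domains lie in a closed ball contained in $\operatorname{int}\operatorname{dom}f$. Our main theorem says that if $X$ is infinite dimensional and $f$ is not quadratic on the ball, then for some data the method is not uniformly stable and has no limit, even a weak one, as the step size tends to zero. Thus, in infinite dimensions, either property holds on all such balls exactly when $f$ is, up to an affine term, half the square of an equivalent Hilbert norm. In finite dimensions both properties hold for every $f$ of class $C^3$ with positive definite Hessian.

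2020 *Mathematics Subject Classification.* Primary: 47H05, 47J25; Secondary: 34G25, 46C15, 52A41.

*Key words and phrases.* Bregman proximal point method, Graphical convergence, Legendre function, Maximal monotone operator, Protoresolvent, Trotter–Kato theorem.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and $f:X\to(-\infty,+\infty]$ is a proper, lower semicontinuous, convex function *which is Legendre in the sense of* [**3**]. We put $U=\operatorname{int}\operatorname{dom}f$ and identify set-valued operators with their graphs.

**1.1 Notation and known facts.** The domain of $\partial f$ is $U$. The gradient $\nabla f$ is a strictly monotone, norm-to-weak continuous bijection of $U$ onto $\operatorname{int}\operatorname{dom}f^*$. The Bregman distance is
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The function $f$ is *totally convex* if $D(y_n,x)\to0$ implies $y_n\to x$ for every $x\in U$ (see [**7**]). It is *quadratic* on a set if it coincides there with $\frac12\langle Lx,x\rangle+\langle\xi,x\rangle+\alpha$, where $L:X\to X^*$ is bounded, linear and symmetric.

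For maximal monotone operators $A_n,A:X\to2^{X^*}$, *graphical convergence* $A_n\to A$ means that every $(y,\eta)\in A$ is a norm limit of points $(y_n,\eta_n)\in A_n$.

We use two results of Rockafellar [**17**, Theorem 1 and Proposition 2]:

(R1) If $A$ is maximal monotone and $\operatorname{dom}A$ meets $U$, then $\nabla f+A$ is maximal monotone.

(R2) A maximal monotone operator $T$ has a zero if, for some $y$, one has $\langle\eta,u-y\rangle\ge0$ for all $(u,\eta)\in T$ with $\|u\|$ large.

**1.2 The stability problem for protoresolvents.** The *protoresolvent* $(\nabla f+A)^{-1}$ is single valued on its domain. For $A=\partial\varphi$, its stability under Mosco convergence of $\varphi$ was established in [**8**] and [**9**] under growth and boundedness conditions. Section 1.4 of [**9**] asks whether stability holds for arbitrary maximal monotone operators under graphical convergence. For the resolvents associated with the duality mapping of a suitable norm, see [**1**] and [**15**].

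Theorem 1 below gives an affirmative answer for every Legendre function, and its proof is short. The purpose of the question, however, was to understand how Eckstein's algorithm [**13**] reacts to perturbations of its data. Theorem 1 concerns a single step. The Hilbert space theory controls arbitrarily many small steps, and this is the property we investigate.

**1.3 Stability of the algorithm: The concept.** Let $C\subset U$ be a closed ball of positive radius. By *data in* $C$ we mean a triple $(A,x,b)$ in which $A$ is maximal monotone, $\operatorname{dom}A\subset C$, $x\in\operatorname{cl}\operatorname{dom}A$ and $b\in L^1(0,1;X^*)$. The $N$-step *orbit* of the data is
$$x_0=x,\qquad x_k=\Big(\nabla f+\tfrac1NA\Big)^{-1}\Big(\nabla f(x_{k-1})+\int_{(k-1)/N}^{k/N}b(t)\,dt\Big),\quad 1\le k\le N. \tag{1.1}$$
By (R1) and (R2) it is well defined, in fact for every $x\in C$. We write $P_N(A,x,b)=x_N$. This is Eckstein's method with step size $1/N$ and additive inputs as in [**14**]. It is also the implicit Euler scheme for
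$$\frac{d}{dt}\nabla f(u)+Au\ni b,\qquad u(0)=x. \tag{1.2}$$

We call the method *convergent on* $C$ if $\lim_NP_N(A,x,b)$ exists for all data in $C$. We call it *uniformly stable on* $C$ if, for all such data,
$$\lim_{n\to\infty}\ \sup_N\|P_N(A_n,x^n,b^n)-P_N(A,x,b)\|=0 \tag{1.3}$$
whenever $A_n\to A$ with $\operatorname{dom}A_n\subset C$, $x^n\to x$ in $C$, and $b^n\to b$ in $L^1$. For $f=\frac12\|\cdot\|^2$ on a Hilbert space both properties hold. They are the discrete forms of the generation theorem and the nonlinear Trotter–Kato theorem (see [**5**, Chapter III], [**6**], [**10**]).

**1.4 The main result and earlier work.** Theorem 2 shows that, *if $X$ is infinite dimensional, both properties fail on every ball on which $f$ is not quadratic.* They fail in the weak topology, and stability fails when only the operator is perturbed. Nothing beyond the Legendre property is assumed of $f$. The theorem applies, for instance, to
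$$f(x)=\tfrac12\|x\|^2+\varepsilon\cos\langle x,e\rangle,\qquad \|e\|=1,\quad 0<\varepsilon<1,$$
on $\ell^2$. By Theorem 3, the same formula on $\mathbb R^d$ gives a convergent and uniformly stable method. Corollaries 1 and 2 state the resulting characterizations.

Particular examples of bad behavior were known. For equations of type (1.2), DiBenedetto and Showalter [**12**] gave examples of nonuniqueness, and their uniqueness theorem requires one of the two operators to be linear and self-adjoint. The contraction estimates of [**2**] for flows with general costs require a symmetric cost. Vansover-Hager, Schliserman, Schlisselberg and Koren [**19**] constructed a well-conditioned regularizer in dimension three for which mirror descent amplifies initial errors exponentially, and they obtained similar results for the entropy. These results do not decide which functions $f$ admit the Hilbert space theory.

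**1.5 An open problem.** Our counterexamples use a nonzero right-hand side, which we only know to be integrable, and operators with skew parts. We do not know whether Theorem 2 remains true if one requires $b=0$, or if one allows only subdifferentials.

## 2. A stability theorem for the protoresolvent

Mosco convergence implies graphical convergence of subdifferentials [**1**, Theorem 3.66]. Hence the next result also gives the convergence of proximal points in [**9**, Theorem 1] without the coercivity, domain and boundedness conditions imposed there.

**Theorem 1.** *Let the maximal monotone operators $A_n$ converge graphically to the maximal monotone operator $A$, and let $\xi_n\to\xi\in\operatorname{ran}(\nabla f+A)$. Then $\xi_n\in\operatorname{ran}(\nabla f+A_n)$ for all large $n$. The points $x_n=(\nabla f+A_n)^{-1}\xi_n$ converge weakly to $x=(\nabla f+A)^{-1}\xi$, and $D(x_n,x)\to0$. If $f$ is totally convex, they converge in norm.*

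**Proof.** Choose $(y_n,\eta_n)\in A_n$ converging to $(x,\xi-\nabla f(x))$, and put $\psi_n=f-\langle\xi_n-\eta_n,\cdot\rangle$. We have $\xi_n-\eta_n\to\nabla f(x)$, and $f^*$ is bounded near $\nabla f(x)$. So there are $r,R>0$ such that, for large $n$,
$$\psi_n(u)\ge r\|u\|-R,\qquad u\in X. \tag{2.1}$$
For large $n$ we also have $y_n\in U$, so $\nabla f+A_n$ is maximal monotone. If $u\in U$ and $\eta\in A_nu$, then
$$\langle\nabla f(u)+\eta-\xi_n,u-y_n\rangle\ge\langle\nabla\psi_n(u),u-y_n\rangle\ge\psi_n(u)-\psi_n(y_n). \tag{2.2}$$
By (2.1) and (R2), $x_n$ exists. Taking $u=x_n$ in (2.2) gives
$$\psi_n(x_n)\le\psi_n(y_n)\to f(x)-\langle\nabla f(x),x\rangle .$$
Hence $\{x_n\}$ is bounded and $D(x_n,x)\to0$. A weak cluster point $u$ satisfies $D(u,x)=0$. This means that $\nabla f(x)\in\partial f(u)$, and so $u=x$. □

## 3. A rigidity theorem for the proximal point method

**Theorem 2.** *Suppose that $X$ is infinite dimensional and that the Legendre function $f$ is not quadratic on the closed ball $C\subset U$. Then there exist data $(A,x,b)$ in $C$, maximal monotone operators $A_j\to A$ with $\operatorname{dom}A_j\subset C$, integers $N_j\uparrow\infty$ and $\theta\in X^*$ such that, for all $j\ge1$,*
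$$|\langle\theta,P_{N_{j+1}}(A,x,b)-P_{N_j}(A,x,b)\rangle|\ge1, \tag{3.1}$$
$$|\langle\theta,P_{N_{j+1}}(A,x,b)-P_{N_{j+1}}(A_j,x,b)\rangle|\ge1. \tag{3.2}$$

The idea is the following. A skew operator of rank two makes the dual variable travel along closed level curves. If $f$ is not quadratic, some arbitrarily close curves have different periods, so a fast rotation separates arbitrarily close points by a definite amount. The right-hand side then pushes the two points against a one-sided penalty, which transfers the separation to coordinates that do not rotate. We connect infinitely many such amplifiers in series, each acting in new coordinates and on a shorter time scale.

Below, $|\cdot|$ is the Euclidean norm and $\mathbb B(c,r)$ is an open Euclidean ball. We identify $\mathbb R^l$ with $\mathbb R^l\times\{0\}\subset\mathbb R^m$.

**3.1 Shear.** Let $G$ be convex and $C^1$ on $\mathbb R^m$, and strictly convex on an open ball $V$. Write points as $(u,w)\in\mathbb R^{m-2}\times\mathbb R^2$ and set
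$$\Sigma(u,E)=\{w:\ G(u,w)\le\inf G(u,\cdot)+E\}.$$
We say that $G$ *shears in* $V$ if there are a segment $I\subset\mathbb R^{m-2}$ and $E_0>0$ with two properties:

- the sets $\{u\}\times\Sigma(u,E_0)$, $u\in I$, are nonempty and lie in a compact subset of $V$;
- the function $\operatorname{area}\Sigma(u,E)/E$ is not constant on $I\times(0,E_0]$.

Shear persists under convex perturbations that are small on compact subsets of $V$, since the perturbed sections lie between $\Sigma(u,E-\varepsilon)$ and $\Sigma(u,E+\varepsilon)$.

Characterizations of smooth paraboloids by areas of sections are given in [**16**]. We need a local statement which assumes no second derivatives.

**Lemma 1.** *Let $G$ be convex and $C^1$ on $\mathbb R^4$, and strictly convex but not quadratic on an open ball $V$. Then, for some $c\in V$ and in some orthonormal coordinates, $v\mapsto G(v)-\nabla G(c)\cdot v$ shears in $V$.*

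**Proof.** Suppose not. Fix orthonormal coordinates and a point $c_0=(u_0,w_0)\in V$. For $(u,y)$ near $(u_0,\nabla_wG(c_0))$, the function $y\cdot w-G(u,w)$ attains its maximum $\Gamma(u,y)$ at a single point $w(u,y)=\nabla_y\Gamma(u,y)$, close to $w_0$. Consider the sections
$$Z=\{w:\ G(u,w)-y\cdot w\le\tau\},\qquad 0<E:=\tau+\Gamma(u,y)\le E_0 .$$
For small $E_0$, the sets $\{u\}\times Z$ lie in a compact subset of $V$. The absence of shear gives
$$\operatorname{area}Z=\kappa(y)\,(\tau+\Gamma(u,y)), \tag{3.3}$$
where $\kappa>0$ does not depend on $u$. Integration in $\tau$ yields
$$\int(\tau+y\cdot w-G(u,w))_+\,dw=\tfrac12\kappa(y)(\tau+\Gamma(u,y))^2 .$$
The left side is $C^1$ in $y$. Hence so is $\kappa$, and
$$\int_Zw\,dw=\tfrac12(\tau+\Gamma)^2\,\nabla\kappa+(\tau+\Gamma)\,\kappa\,w(u,y). \tag{3.4}$$

Assume that $G\in C^k(V)$ for some $k\ge1$. The boundary of $Z$ is a regular level curve. By the implicit function theorem, the left sides of (3.3) and (3.4) are $C^k$ in $(u,y,\tau)$. Using two values of $\tau$, we see from (3.3) that $\kappa$ and $\Gamma$ are $C^k$, and then from (3.4) that $w(u,y)$ is $C^k$.

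The matrix $\nabla_y^2\Gamma$ is invertible. Indeed, for $w\in Z$ and $|e|=1$,
$$s\,e\cdot(w-w(u,y))\le E+\tfrac12s^2\,\nabla_y^2\Gamma(e,e)+o(s^2).$$
Take $s=\mu\sqrt E$, with $\mu>0$ arbitrary, and let $E\to0$. This shows that $Z$ has diameter $O(\sqrt E)$ and has width $o(\sqrt E)$ in any null direction of $\nabla_y^2\Gamma$. A null direction would therefore contradict (3.3).

Thus $(u,y)\mapsto(u,w(u,y))$ is a local $C^k$ diffeomorphism, and its inverse $(u,w)\mapsto(u,\nabla_wG(u,w))$ is $C^k$. The coordinates and $c_0$ were arbitrary, so $G\in C^{k+1}(V)$. By induction, $G$ is smooth on $V$, with positive definite Hessian.

Letting $E\to0$ in (3.3), we find $\kappa(y)=2\pi(\det\nabla_w^2G(u,w(u,y)))^{-1/2}$. So this determinant is constant on the surface $\{\nabla_wG=\nabla_wG(c_0)\}$. The tangent space of that surface at $c_0$ is the orthogonal complement of the $w$-plane for the scalar product $\nabla^2G(c_0)$. The $w$-plane was arbitrary. Differentiating the logarithm of the determinant, we conclude that $T=\nabla^3G(c_0)$ satisfies
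$$T(a_1,a_1,n)+T(a_2,a_2,n)=0$$
whenever $a_1,a_2,n$ are orthonormal for this scalar product.

Apply this to the three pairs in an orthonormal basis of $n^\perp$. We get $T(a,a,n)=0$ whenever $a\perp n$. Hence the odd function $T(a,a,a)$ is constant on the unit sphere, so $T=0$. Thus $G$ is quadratic on $V$, a contradiction. □

**3.2 Frames and cells.** A *frame* is an injective affine map
$$\iota:\mathbb R^m\to X,\qquad \iota(y)=e_0+\sum_{i=1}^my_ie_i,$$
whose range meets $\operatorname{int}C$. We associate with it
$$\iota^*\xi=(\langle\xi,e_i\rangle)_{i=1}^m,\qquad \Lambda=\max_{y\ne0}\frac{|y|}{\|\sum y_ie_i\|},\qquad K=\iota^{-1}(C),\qquad F=f\circ\iota,$$
$$G(v)=\max_{y\in K}\{v\cdot y-F(y)\},\qquad \Omega=\{v:\ \nabla G(v)\in\operatorname{int}K\}.$$
The set $K$ is compact, $\operatorname{int}K=\iota^{-1}(\operatorname{int}C)$, and $F$ is strictly convex and $C^1$ near $K$. Hence $\nabla G:\mathbb R^m\to K$ is continuous, and on the open set $\Omega$ it is the inverse of $\nabla F$.

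These objects depend continuously on $e_0,\dots,e_m$. More precisely, after a small change of these vectors, a given compact subset of $\Omega$ remains in $\Omega$, and $G$ and $\nabla G$ change little on it. This holds because $F$ changes little on compact subsets of $\operatorname{int}K$, and the maximizers are interior and unique.

Let $l\le m-2$. A *cell over* $\mathbb R^l$ is a triple $(a,r,h)$, with $a\in\mathbb R^l\cap\operatorname{int}K$ and $r,h>0$, such that the point $c=\nabla F(a)$ satisfies:

(C1) $\operatorname{cl}\mathbb B(c,3r)\subset\Omega$;

(C2) $e\cdot(\nabla G(c+re)-a)>2h$ whenever $|e|=1$;

(C3) $G$ shears in an open ball $V$ such that $|v-c|<r$ and $|\nabla G(v)-a|<h$ on $\operatorname{cl}V$.

A cell remains a cell after a small change of the frame. By (C2), $\operatorname{cl}\mathbb B(a,2h)\subset\operatorname{int}K$.

**Lemma 2.** *Under the hypotheses of Theorem 2, there are frames $\iota_j:\mathbb R^{m_j}\to X$, $j\ge0$, each extending the preceding one, and cells $(a_j,r_j,h_j)$ of $\iota_j$ over $\mathbb R^{m_{j-1}}$, $j\ge1$, with the following property. If $r_0=1$, $c_j=\nabla F_j(a_j)$ and $\zeta_j=\nabla F_j(a_{j+1})$, then, for $j\ge1$,*
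$$|\zeta_j-c_j|<r_j,\qquad r_j<\tfrac1{10}r_{j-1},\qquad \Lambda_jr_j<2^{-j},\qquad \|\iota_ja_{j+1}-\iota_ja_j\|<2^{-j}. \tag{3.5}$$

**Proof.** We start with an observation. Suppose that a continuous function on a Euclidean convex open set is quadratic on all chords whose directions belong to some nonempty open set. Then its third distributional derivatives vanish, so it is quadratic.

Consequently, if $f$ were quadratic on every chord of $\operatorname{int}C$, it would be quadratic on every finite dimensional section and, being continuous, on $C$. So there are $s\in\operatorname{int}C$ and $d\ne0$ such that $t\mapsto f(s+td)$ is not quadratic in any neighborhood of $0$.

Begin with $m_0=1$, $\iota_0(y)=s+yd$ and $a_1=0$. Suppose that we have a frame $\iota_j$ and a point $a_{j+1}$ with $\iota_ja_{j+1}=s$, and that the requirements with indices at most $j$ hold. These requirements, apart from the equality $\iota_ja_{j+1}=s$, persist under small changes of $e_0,\dots,e_{m_j}$. We show that an arbitrarily small change allows us to reach the same situation at the index $j+1$. Taking the successive changes rapidly decreasing and passing to the limit then proves the lemma.

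Put $l=m_j$. Extend $e_1,\dots,e_l$ to an independent family $e_1,\dots,e_m$, with $m\ge l+4$, whose span contains $d$. Consider the frame $\iota^0(y)=s+\sum y_ie_i$, with its objects $F^0,G^0,\Omega^0,\Lambda^0$, and let $v^0=\nabla F^0(0)$. Choose $r<r_j/10$ such that $\Lambda^0r<2^{-j-1}$ and $\operatorname{cl}\mathbb B(v^0,4r)\subset\Omega^0$. By strict monotonicity, there is $h>0$ such that $e\cdot\nabla G^0(v^0+re)>2h$ for all unit vectors $e$.

Let $V$ be a small ball around $v^0$. The function $G^0$ is not quadratic on $V$, since $F^0$ is not quadratic near $0$. By the observation, there is an orthogonal matrix $R$, arbitrarily close to the identity, whose last column is the direction of a chord of $V$ on which $G^0$ is not quadratic.

Apply Lemma 1 in the affine space through this chord parallel to the last four columns of $R$. After an orthogonal change of these four columns, we obtain $c^0\in V$ such that, with $y^0=\nabla G^0(c^0)$, the function $G^0(Rv)-y^0\cdot Rv$ shears in $R^{-1}V$. Define
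$$\iota_{j+1}(y)=\iota^0\big(y^0+R(y-a_{j+1})\big),\qquad a_{j+2}=a_{j+1}-R^{-1}y^0 .$$
Then $\iota_{j+1}a_{j+2}=s$, $\Lambda_{j+1}=\Lambda^0$, $c_{j+1}=R^{-1}c^0$, $\zeta_{j+1}=R^{-1}v^0$, and
$$G_{j+1}(v)=G^0(Rv)-y^0\cdot Rv+a_{j+1}\cdot v .$$
The last term does not involve the last two coordinates, so $G_{j+1}$ shears in $R^{-1}V$.

As $V$ shrinks, $c^0\to v^0$ and $y^0\to0$. Therefore, for small $V$, the triple $(a_{j+1},r,h)$ is a cell and (3.5) holds at the index $j+1$. The restriction of $\iota_{j+1}$ to $\mathbb R^l$ is as close to $\iota_j$ as we wish. □

**3.3 The amplifier.** A *path* with field $\Phi$ and input $\beta$ is a measurable function $v$ satisfying
$$v(t)=\beta(t)-\int_0^t\Phi(v(s))\,ds .$$
Our fields are merely continuous, so we never assume that paths are unique. Instead we use the following lemma, which says that open conditions satisfied by *all* paths survive small perturbations.

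**Lemma 3.** *Let the bounded continuous fields $\Phi_n$ on $\mathbb R^m$ converge uniformly to $\Phi$, and let $\beta_n\to\beta$ almost everywhere on $[0,\tau]$. Let $v_n$ be a path for $(\Phi_n,\beta_n)$. Then, along a subsequence, $v_n-\beta_n\to v-\beta$ uniformly, where $v$ is a path for $(\Phi,\beta)$.*

**Proof.** The functions $v_n-\beta_n$ are equi-Lipschitz and vanish at $0$. Apply the Arzelà–Ascoli theorem and dominated convergence. □

Fix a frame on $\mathbb R^m$ and a cell $(a,r,h)$ over $\mathbb R^l$. Let $\pi$ be the orthogonal projection onto $\mathbb R^l$, and put
$$Qy=y-\pi y,\qquad Sy=(0,\dots,0,-y_m,y_{m-1}).$$
Let $G_-$ be the function associated with the restriction of the frame to $\mathbb R^l$, and set
$$\mathcal E(v)=G(v)-G_-(\pi v)\ge0 .$$
This function vanishes wherever $Q\nabla G(v)=0$, and in particular at $c$. With $y=\nabla G(v)$ and $y'=\nabla G_-(\pi v)$, we have
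$$\nabla\mathcal E(v)=y-y',\qquad \mathcal E(v)\ge F(y)+F(y')-2F\big(\tfrac{y+y'}2\big).$$
Since $F$ is strictly convex on the compact set $K$, it follows that $\nabla\mathcal E(v)\to0$ uniformly as $\mathcal E(v)\to0$. Choose $\gamma_0,\rho_0>0$ such that
$$|\nabla\mathcal E|\le h\ \text{ on }\{\mathcal E\le\gamma_0\},\qquad \mathcal E(v)<\gamma_0\ \text{ and }\ |\nabla G_-(\pi v)-a|<h\ \text{ on }\mathbb B(c,\rho_0). \tag{3.6}$$

**Lemma 4.** *There is $\delta>0$, depending only on the frame and the cell, with the following property. Let $\zeta\in\mathbb B(c,r)$, let $z\in\mathbb R^l$ with $|z|<\delta$, and let $\sigma>0$. Then there exist $z'\in\mathbb R^m$ with $|z'|<\sigma$, a continuous map $B:\mathbb R^m\to\mathbb R^m$, a number $\varepsilon>0$ and a step function $g:[0,\tau]\to\mathbb R^m$ such that:*

(i) *$B-\varepsilon Q$ is monotone, and $By=Sy+\varepsilon Qy$ whenever $y\in K$ and $|Qy|\le h$;*

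(ii) *$\int|g|\le6r$ and $\pi\int g=\pi(c-\zeta)$;*

(iii) *every solution of $\dot v=g-B\nabla G(v)$ starting at $\zeta$ or at $\zeta+z'$ stays in $\mathbb B(c,3r)$ and ends in $\mathbb B(c,\rho_0)$. In the first case $|\pi v(\tau)-\pi c-z|<\sigma$, and in the second case $|\pi v(\tau)-\pi c|<\sigma$.*

**Proof.** *Step 1: Rotation.* Take $I$ and $E_0$ from (C3). The equation $\dot v=-S\nabla G(v)$ conserves $u$ and $G$. On each $C^1$ curve $\{u\}\times\partial\Sigma(u,E)$, with $(u,E)\in I\times(0,E_0]$, its field is continuous, tangent and nonzero. The solutions starting there are therefore unique and periodic, with period
$$T(u,E)=\oint|\nabla_wG|^{-1}ds .$$
By the coarea formula, $\operatorname{area}\Sigma(u,E)=\int_0^ET(u,E')\,dE'$. Hence $T$ is not constant on the connected set $I\times(0,E_0]$, so it is not locally constant. We obtain a point $p$ on one of the curves which is a limit of points $q$ on curves with different periods.

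Let $p(t)$ and $q(t)$ be the solutions starting at these points. The normal vectors $\nabla_wG(p(t))$ and $\nabla_wG(q(t))$ each make one turn per period, so at some time they point in opposite directions. The first of them is bounded away from zero, and $\nabla G$ is uniformly continuous on $V$. Thus there is $\rho\in(0,\min\{r/2,\rho_0\})$, *independent of $q$*, such that every such $q$ with $|q-p|<\rho$ satisfies $|p(\tau_1)-q(\tau_1)|=\rho$ at some time $\tau_1$. Put
$$z'=q-p,\qquad d=p(\tau_1)-q(\tau_1),$$
so that $|d|=\rho$ and $\pi d=-\pi z'$.

*Step 2: Transfer.* Put $v^*=c+rd/\rho$ and $\nu=\frac12Qd-z$. We claim that there is $\delta\in(0,\rho/4)$, independent of $q$, such that $|z|,|z'|<\delta$ implies
$$\nu\cdot(y-\nabla G(v^*))<0\qquad(y\in K,\ |Qy|\le h), \tag{3.7}$$
$$\nu\cdot\big(\nabla G(v^*+d-\alpha\nu)-\nabla G(v^*)\big)>0\qquad(0\le\alpha\le1). \tag{3.8}$$
Indeed, $|\nu-d/2|<2\delta$. For $y$ as in (3.7), using (C2) for the second inequality, we have
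$$\nu\cdot(y-a)\le\tfrac12\rho h+\delta\operatorname{diam}K,\qquad \nu\cdot(\nabla G(v^*)-a)\ge\rho h-2\delta\operatorname{diam}K .$$
This gives (3.7). With $d/2$ in place of $\nu$, inequality (3.8) follows from strict monotonicity, uniformly on the compact set $\{|d|=\rho,\ 0\le\alpha\le1\}$. So it holds for small $\delta$. Fix this $\delta$, and then fix $q$ with $|z'|<\min\{\delta,\sigma\}$.

Define the monotone map
$$B_1y=\big(\nu\cdot(y-\nabla G(v^*))\big)_+\,\nu .$$
On each line parallel to $\nu$, the equation $\dot v=-B_1\nabla G(v)$ is a scalar equation with nonincreasing right side, so its solutions are unique. The point $v^*$ is at rest. By (3.8), the point $v^*+d$ reaches $v^*+d-\nu$ at a finite time $\tau_2$.

Now use the field $(B_1+\mu^{-1}S)\nabla G$ on $[0,\tau_2]$. Take the step right-hand side which has integral $v^*-q(\tau_1)$ on $[0,1/\mu]$, has integral $c+\pi z'-v^*$ on $[\tau_2-1/\mu,\tau_2]$, is constant on both intervals and vanishes between them. By Lemma 3, for large $\mu$, all solutions starting at $p(\tau_1)$ or $q(\tau_1)$ stay in $\mathbb B(c,3r)$ and end as close as we wish to
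$$c+\tfrac12Qd+z\qquad\text{or}\qquad c+\pi z',$$
respectively. Fix $\mu$ so large that the endpoints satisfy (iii). Speeding up time by the factor $\mu$ turns the field into $(S+\mu B_1)\nabla G$ and leaves the two integrals unchanged.

*Step 3: Assembly.* By (3.7) and (C3), $B_1\nabla G=0$ on $V$. Thus $p(t)$ and $q(t)$ are also the only unforced solutions from $p$ and $q$ for the field $(S+\mu B_1)\nabla G$. Let $\tilde g$ vanish on $[0,\tau_1]$ and continue as the rescaled right-hand side of Step 2. All resulting solutions from $p$ and $q$ have the properties in (iii). Finally set
$$B=S+\mu B_1+\varepsilon Q,\qquad g=\tilde g+\varepsilon^{-1}(p-\zeta)\mathbf 1_{[0,\varepsilon]} .$$
The added term moves $(\zeta,\zeta+z')$ to $(p,q)$ inside $\mathbb B(c,2r)$, so Lemma 3 gives (iii) for small $\varepsilon$. Property (i) follows from (3.7). The three pieces of $g$ have integrals of length less than $2r$, and the projection of their sum is $\pi(c-\zeta)$. This proves (ii). □

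Let $M$ be a continuous map on $\mathbb R^m$, let $g_0:[0,1]\to\mathbb R^m$ be bounded and measurable, and let $O\subset X$ be open. We say that $(M,g_0)$ *steers $v_0$ into $O$* if every solution of
$$\dot v=g_0-M\nabla G(v),\qquad v(0)=v_0,$$
stays in $\Omega$ on $[0,1]$ and satisfies $\iota\nabla G(v(1))\in O$. By Lemma 3, the set of such $v_0$ is open. The same terminology applies to the restricted frame on $\mathbb R^l$.

**Lemma 5.** *In the situation of Lemma 4, extend $g$ by zero. Let $M:\mathbb R^l\to\mathbb R^l$ be continuous, and let $g_0:[0,1]\to\mathbb R^m$ be bounded and measurable. Suppose that $(M,\pi g_0)$ steers all points within distance $\sigma$ of $\pi c+z$ into $O'$, and all points within distance $\sigma$ of $\pi c$ into $O$. Then, for all large $\omega$, the pair*
$$\big(M\pi+\omega B,\ \ g_0+\omega g(\omega\,\cdot)\big)$$
*steers $\zeta$ into $O'$ and $\zeta+z'$ into $O$.*

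**Proof.** The two cases are alike. Let $v_n$ be solutions starting at $\zeta$, for parameters $\omega_n\to\infty$. It suffices to verify the steering conditions along a subsequence.

Put $t_n=\tau/\omega_n$. By Lemma 3, we may assume that $v_n(\cdot/\omega_n)$ converges uniformly on $[0,\tau]$ to a solution described in Lemma 4(iii). So $v_n$ stays in $\Omega$ until the time $t_n$, and $v_n(t_n)\to v_*\in\mathbb B(c,\rho_0)$, where $(M,\pi g_0)$ steers $\pi v_*$ into $O'$.

Write $y_n=\nabla G(v_n)$. After the time $t_n$, and as long as $\mathcal E(v_n)\le\gamma_0$, we have $|Qy_n|\le h$ by (3.6). Lemma 4(i) then gives
$$\frac{d}{dt}\pi v_n=\pi g_0-M\pi y_n,\qquad \frac{d}{dt}\mathcal E(v_n)\le O(1)-\omega_n\varepsilon|Qy_n|^2 . \tag{3.9}$$
In particular, the functions $\pi v_n$ are equi-Lipschitz and stay in a fixed compact set $Z$.

We have $G(v)\ge\pi v\cdot a+2h|v|-\max_KF$. Hence, for $0<\gamma<\gamma_0$, the set $\{\pi v\in Z,\ \gamma\le\mathcal E(v)\le\gamma_0\}$ is compact, and $Q\nabla G$ does not vanish on it. By (3.9), $\mathcal E(v_n)$ decreases there at a rate of order $\omega_n$. So, for large $n$, $\mathcal E(v_n)$ stays below $\gamma_0$ on $[t_n,1]$, and it tends to zero uniformly on $[t_0,1]$ for every $t_0>0$.

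It follows that $y_n-\nabla G_-(\pi v_n)\to0$ uniformly on $[t_0,1]$. By (3.9), a subsequence of $\pi v_n(\max\{t,t_n\})$ converges uniformly to a solution of
$$\dot v=\pi g_0-M\nabla G_-(v),\qquad v(0)=\pi v_* .$$
For large $n$ we therefore have $y_n\in\operatorname{int}K$ on $[t_0,1]$ and $\iota y_n(1)\in O'$. If $t_0$ is small, (3.6) gives $|y_n-a|<2h$ on $[t_n,t_0]$, so $y_n\in\operatorname{int}K$ there as well. □

**3.4 Proof of Theorem 2.** Take the frames and cells of Lemma 2, and write $\iota$ for the common extension of the $\iota_j$. Let $\pi_j$ be the projection of $\mathbb R^{m_j}$ onto $\mathbb R^{m_{j-1}}$, so that $\pi_jc_j=\zeta_{j-1}$. Let $\delta_j$ be the constant of Lemma 4 for the $j$-th cell. *All these constants are fixed before any operator is chosen.* By (3.5), the limit $x=\lim_j\iota a_j\in C$ exists.

Choose $z_0\ne0$ with $|z_0|<\delta_1$ and $\zeta_0+z_0\in\Omega_0$. There are $\theta\in X^*$ and $\alpha\in\mathbb R$ such that
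$$\iota\nabla G_0(\zeta_0)\in O_0:=\{\theta<\alpha\},\qquad \iota\nabla G_0(\zeta_0+z_0)\in O_1:=\{\theta>\alpha+1\}.$$
Let $O_j=O_0$ for even $j$ and $O_j=O_1$ for odd $j$.

Starting from $M_0=0$ and $b_0=0$, we construct continuous monotone maps $M_j$ on $\mathbb R^{m_j}$, step functions $b_j:[0,1]\to X^*$ and vectors $z_j$ with $|z_j|<\delta_{j+1}$ such that
$$(M_j,\iota_j^*b_j)\ \text{ steers }\zeta_j\text{ into }O_j\text{ and }\zeta_j+z_j\text{ into }O_{j+1}. \tag{3.10}$$
Given the objects of index $j-1$, apply Lemma 4 to the $j$-th cell with $\zeta=\zeta_j$ and $z=z_{j-1}$. Take $\sigma<\delta_{j+1}$ so small that the hypothesis of Lemma 5 holds with $M=M_{j-1}$, $g_0=\iota_j^*b_{j-1}$, $O=O_{j-1}$ and $O'=O_j$. We obtain $B_j$, $g_j$, $\tau_j$ and $z_j=z'$.

By the Hahn–Banach theorem, there is an $X^*$-valued step function $\hat g_j$ with $\iota_j^*\hat g_j=g_j$ and $\|\hat g_j\|\le\Lambda_j|g_j|$. Put
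$$M_j=M_{j-1}\pi_j+\omega_jB_j,\qquad b_j=b_{j-1}+\omega_j\hat g_j(\omega_j\,\cdot).$$
By Lemma 5, (3.10) holds for all large $\omega_j$. We shall choose $\omega_1,N_1,\omega_2,N_2,\dots$ in this order, with $N_0=1$, $N_j$ increasing and
$$\tau_j/\omega_j\le1/N_{j-1}. \tag{3.11}$$

Since $\|b_j-b_{j-1}\|_{L^1}\le6\cdot2^{-j}$, the limit $b=\lim b_j$ exists in $L^1$. For $i>j$, Lemma 4(ii) gives
$$\iota_j^*\int_0^1(b_i-b_{i-1})=\iota_j^*\big(\nabla f(\iota a_i)-\nabla f(\iota a_{i+1})\big).$$
Summing over $i$, we get $\iota_j^*\big(\nabla f(x)+\int_0^1(b-b_j)\big)=\zeta_j$. Moreover, $b-b_j$ vanishes after the time $1/N_j$, and $\int|\iota_j^*(b-b_j)|\le\sum_{i>j}6r_i<r_j$. Therefore the functions
$$\beta(t)=\iota_j^*\Big(\nabla f(x)+\int_0^tb\Big),\qquad \beta_j(t)=\zeta_j+\int_0^t\iota_j^*b_j$$
satisfy
$$|\beta-\beta_j|\le r_j\ \text{ on }[0,1],\qquad \beta=\beta_j\ \text{ on }[1/N_j,1]. \tag{3.12}$$

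Let $\mathcal N_j$ be the normal cone operator of $K_j$, and define
$$A_j=\{(\iota y,\xi):\ y\in K_j,\ \iota_j^*\xi\in M_jy+\mathcal N_jy\}.$$
This operator is maximal monotone. Indeed, its values are invariant under $\ker\iota_j^*$, so a pair monotonically related to $A_j$ has its first component in the range of $\iota_j$. The maximality of $M_j+\mathcal N_j$ then applies.

The $N$-step orbit of $(A_j,x,b)$ consists of the points $\iota y_k$ determined by
$$\nabla F_j(y_k)+\tfrac1N(M_j+\mathcal N_j)y_k\ni
\begin{cases}\beta(\frac1N),&k=1,\\[2pt] \nabla F_j(y_{k-1})+\beta(\frac kN)-\beta(\frac{k-1}N),&k\ge2.\end{cases} \tag{3.13}$$
We use (3.13) to define the orbit of $A_j$ with an arbitrary input $\beta$.

**Claim 1:** *If $N_j$ is large enough, then for every $N\ge N_j$ and every $\beta$ satisfying (3.12), the orbit (3.13) ends in $O_j$. For $N=N_j$ it also satisfies $\|\iota y_1-\iota a_{j+1}\|<2^{-j}$.*

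The field $\Phi=M_j\nabla G_j$ is bounded and continuous. By Brouwer's theorem we can successively solve
$$v_k=\beta(k/N)-\frac1N\sum_{i=1}^k\Phi(v_i).$$
If all $v_k$ belong to $\Omega_j$, then $y_k=\nabla G_j(v_k)$ is the unique solution of (3.13).

For $k/N\le1/N_j$, we have $|v_k-\zeta_j|\le r_j+O(1/N_j)$, so $v_k\in\mathbb B(c_j,3r_j)\subset\Omega_j$. The step function equal to $v_k$ on $(\frac{k-1}N,\frac kN]$ is a path with field $\Phi$, and its input differs from $\beta_j$ by $O(1/N)$ on $[1/N_j,1]$. Lemma 3 and (3.10) show that, for large $N_j$, the remaining $v_k$ lie in $\Omega_j$ and $\iota y_N\in O_j$.

If $N=N_j$, then $v_1=\zeta_j+O(1/N_j)$, while $\nabla G_j(\zeta_j)=a_{j+1}$. This proves Claim 1. We fix such an $N_j$ and obtain
$$P_N(A_j,x,b)\in O_j\qquad(N\ge N_j). \tag{3.14}$$

For $1\le i\le j$, let $x^{i,j}_k$ be the $N_i$-step orbit of $A_j$ with input $\beta_j$. It depends only on the choices made so far. By (3.12), it is also the $N_i$-step orbit of $(A_j,x,b)$.

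By Troyanski's theorem [**18**], $X$ has an equivalent norm which, together with its dual norm, is locally uniformly convex. Half its square is a totally convex Legendre function, and its gradient $J$ is norm continuous.

**Claim 2:** *As $\omega_{j+1}\to\infty$, we have $x_k^{i,j+1}\to x_k^{i,j}$ for $i\le j$, and $(J+A_{j+1})^{-1}\xi\to(J+A_j)^{-1}\xi$ for every $\xi\in X^*$.*

On $[1/N_j,1]$, the function $\beta_{j+1}$ is independent of $\omega=\omega_{j+1}$, and $\pi_{j+1}\beta_{j+1}=\beta_j$ by Lemma 4(ii). Arguing by induction on $k$, we therefore need only consider solutions $y\in K_{j+1}$ of
$$\big(\Theta y+\lambda M_j\pi y+\lambda\omega B_{j+1}y-v_\omega\big)\cdot(y'-y)\ge0\qquad(y'\in K_{j+1}).$$
Here $\pi=\pi_{j+1}$, $\lambda>0$, the vectors $v_\omega$ converge, and $\Theta$ is one of the continuous strictly monotone maps $\nabla F_{j+1}$ and $\iota_{j+1}^*J\iota_{j+1}$.

For $y'\in K_j$, Lemma 4(i) gives $B_{j+1}y\cdot(y-y')\ge\varepsilon|Qy|^2$. Hence $Qy\to0$, and every cluster point of $y$ solves the limiting inequality on $K_j$ without the term $B_{j+1}$. That inequality is the one associated with $A_j$, and it has a unique solution. Claim 2 follows.

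The closed linear span $X_0$ of the ranges of the frames is separable and reflexive. Choose $\xi_1,\xi_2,\dots$ such that $\Xi=\bigcup_i(\xi_i+X_0^\perp)$ is dense in $X^*$. By Claim 2, we may take $\omega_{j+1}$ so large that, besides (3.10) and (3.11), we have for all $i\le j$ and $k\le N_i$
$$x^{i,j+1}_{N_i}\in O_i,\qquad \|x_k^{i,j+1}-x_k^{i,j}\|<2^{-j},\qquad \|(J+A_{j+1})^{-1}\xi_i-(J+A_j)^{-1}\xi_i\|<2^{-j}. \tag{3.15}$$
This completes the choices. Let $A$ be the set of norm limits of sequences $(u_j,\eta_j)\in A_j$. It is closed and monotone, and $\operatorname{dom}A\subset C$.

**Claim 3:** *The operator $A$ is maximal monotone, and hence $A_j\to A$.*

The maps $(J+A_j)^{-1}$ are invariant under translation by $X_0^\perp$. By (3.15), they converge pointwise on $\Xi$. Since $J$ is continuous, $\Xi\subset\operatorname{ran}(J+A)$.

Let $\tilde A$ be a maximal monotone extension of $A$, and let $(u,\eta)\in\tilde A$. Choose $(u_n,\eta_n)\in A$ with $Ju_n+\eta_n\to Ju+\eta$. Theorem 1, applied to $J$ and the constant sequence $\tilde A$, gives $u_n\to u$. Then $\eta_n\to\eta$, so $(u,\eta)\in A$. This proves Claim 3.

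Finally, fix $i$. By (3.15), $x_k^{i,j}\to x_k^i$ in norm as $j\to\infty$, and so $\nabla f(x_k^{i,j})\to\nabla f(x_k^i)$ weakly. A limit of points of $A_j$, taken in norm in the first component and weakly in the second, is monotonically related to $A$ and therefore belongs to $A$. Thus $\{x^i_k\}$ is the $N_i$-step orbit of $(A,x,b)$, and
$$P_{N_i}(A,x,b)\in\operatorname{cl}O_i . \tag{3.16}$$
Moreover, $x_1^i\in\operatorname{dom}A$ and $\|x_1^i-\iota a_{i+1}\|\le3\cdot2^{-i}$. So $x\in\operatorname{cl}\operatorname{dom}A$, and $(A,x,b)$ are data in $C$. Now (3.1) follows from (3.16), and (3.2) follows from (3.14) and (3.16). □

## 4. A converse and consequences of the rigidity theorem

The next theorem shows that neither hypothesis of Theorem 2 can be dropped. Case (a) is the classical theory cited in Section 1.3, and we include it because one argument covers both cases. That argument combines Bénilan's comparison method [**4**] with a relative entropy estimate in the manner of Dafermos [**11**].

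**Theorem 3.** *The method is convergent and uniformly stable on the closed ball $C\subset U$ in each of the following cases:*

(a) *$f$ is quadratic on $C$, and $\langle Lx,x\rangle^{1/2}$ is an equivalent norm on $X$;*

(b) *$\dim X<\infty$, and $f$ is of class $C^3$ on $U$ with positive definite Hessian.*

**Proof.** In both cases $D(y,u)$ is comparable to $\|y-u\|^2$ on $C$, and $\nabla f$ and $\nabla^2f$ are Lipschitz there. The letter $c$ now denotes constants depending only on $f$, $C$ and the data $(A,x,b)$.

Let $y_0,\dots,y_N$ be the orbit of the data, and put
$$\lambda=1/N,\qquad I_k=((k-1)\lambda,k\lambda],\qquad d_k=y_k-y_{k-1},\qquad \Delta_k=\nabla f(y_k)-\nabla f(y_{k-1}).$$
Then $\Delta_k+\lambda\eta_k=\int_{I_k}b$ with $\eta_k\in Ay_k$. For $(y,\eta)\in A$, convexity and monotonicity give
$$D(y,y_k)-D(y,y_{k-1})\le\langle\Delta_k,y_k-y\rangle\le\int_{I_k}\langle b-\eta,y_k-y\rangle . \tag{4.1}$$

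**Claim 1:** *We may assume the following two properties.*

(T1) *The sums $\sum_k\|d_k\|$ are bounded independently of $N$.*

(T2) *For each $\varepsilon>0$ there is $R$ such that every point of every orbit of the data is within $\varepsilon$ of some $y$ with $(y,\eta)\in A$ and $\|\eta\|\le R$.*

In case (a), the resolvents are nonexpansive for the Hilbert norm. So $P_N$ is Lipschitz in $(x,b)$, uniformly in $N$ and in the operator, and we may assume that $x\in\operatorname{dom}A$ and that $b$ is Lipschitz. In the Hilbert norm we then have $\|d_1\|\le c\lambda$ and $\|d_{k+1}\|\le\|d_k\|+c\lambda^2$. Hence $\|d_k\|\le c\lambda$ and $\|\eta_k\|\le c$, which gives both properties.

In case (b), (T2) holds because $\operatorname{dom}A$ is totally bounded. Choose finitely many $p_i\in\operatorname{dom}A$ which span its affine hull, and let $Y$ be the parallel subspace. The numbers $\alpha_{ik}=\langle\eta_k,y_k-p_i\rangle$ are bounded below by monotonicity, and $\lambda\sum_k\alpha_{ik}\le c$ by the first inequality in (4.1). Thus $\lambda\sum_k|\alpha_{ik}|\le c$. Taking differences in $i$ gives $\sum_k\|\Delta_k|_Y\|\le c$. Since $d_k\in Y$ and $\|d_k\|^2\le c\langle\Delta_k,d_k\rangle$, we obtain (T1). This proves Claim 1.

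Property (T2) and (4.1) also show that $\max_k\|d_k\|\to0$ as $N\to\infty$.

**Claim 2:** *If $(A_n,x^n,b^n)$ are as in (1.3) and $N_n\to\infty$, then $P_{N_n}(A_n,x^n,b^n)$ converges.*

Let $u_n$ be the step interpolant of the corresponding orbit. Fix $(y,\eta)\in A$, approximate it by points of $A_n$, and sum the analogue of (4.1). As $n\to\infty$, we get, uniformly in $0\le s\le t\le1$,
$$D(y,u_n(t))-D(y,u_n(s))\le\int_s^t\langle b-\eta,u_n-y\rangle+o(1). \tag{4.2}$$
For $\lambda<h<1/3$ and $k\lambda\le1-h$, set
$$\Psi_k=\frac1h\int_0^hD\big(y_k,u_n(k\lambda+s)\big)\,ds .$$
For $u\in C$, expansion of $\nabla f$ at $y_k$ and the symmetry of the Hessian give
$$\begin{aligned}D(y_k,u)-D(y_{k-1},u)+\langle\Delta_k,u-y_k\rangle&\le\langle\nabla f(y_k)-\nabla f(u),d_k\rangle+\langle\Delta_k,u-y_k\rangle\\&\le c\|d_k\|\big(D(y_{k-1},u)+\|d_k\|\big).\end{aligned}$$
Apply (4.2) to $(y_k,\eta_k)$ on the interval $s+I_k$, and average over $s\in[0,h]$. Shifting an averaging window by at most $\lambda$ changes the mean of $u_n$ by at most $c\lambda/h$. With $\bar b_k$ the mean of $b$ on $I_k$, we obtain
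$$\Psi_k\le(1+c\|d_k\|)\Psi_{k-1}+c\|d_k\|\Big(\|d_k\|+\frac\lambda h\Big)+\frac ch\int_0^h\!\!\int_{I_k}\|b(t+s)-\bar b_k\|\,dt\,ds+o(1).$$
By (4.2) with $y$ close to $x$, $\limsup_n\Psi_0\to0$ as $h\to0$. The discrete Gronwall inequality, (T1) and the continuity of translations in $L^1$ now yield
$$\lim_{h\to0}\ \limsup_{N\to\infty}\ \limsup_{n\to\infty}\ \max_k\Psi_k=0 . \tag{4.3}$$

Given $\varepsilon>0$, take $R$ from (T2). Choose $h$, and then $N$, such that $\int_{1-3h}^1(\|b\|+R)<\varepsilon^2$ and $\limsup_n\max_k\Psi_k<\varepsilon^2$. Fix $k$ with $1-3h\le k\lambda\le1-h$, and take $(y,\eta)$ from (T2) for the point $y_k$.

For large $n$, the function $u_n$ comes within $c\varepsilon$ of $y$ at some time in $[1-3h,1]$. By (4.2), $\limsup_n\|u_n(1)-y\|\le c\varepsilon$. So $\{u_n(1)\}$ is a Cauchy sequence, which proves Claim 2.

Taking constant data in Claim 2 shows that the method is convergent. By interlacing sequences, the limit in Claim 2 always equals $\lim_NP_N(A,x,b)$. For fixed $N$, Theorem 1 and the continuity of $\nabla f$ on $C$ give $P_N(A_n,x^n,b^n)\to P_N(A,x,b)$. These two facts imply (1.3). □

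For totally convex functions we obtain a characterization on each ball.

**Corollary 1.** *Suppose that $X$ is infinite dimensional and that the Legendre function $f$ is totally convex. For a closed ball $C\subset U$, the following are equivalent:*

(i) *the method is convergent on $C$;*

(ii) *the method is uniformly stable on $C$;*

(iii) *$f$ is quadratic on $C$.*

**Proof.** By Theorem 2, each of (i) and (ii) implies (iii). If (iii) holds, total convexity at the center of $C$ shows that $\langle Lx,x\rangle^{1/2}$ is an equivalent norm, and Theorem 3 applies. □

The global statement does not need total convexity.

**Corollary 2.** *Suppose that $X$ is infinite dimensional and that $f$ is Legendre. The following are equivalent:*

(i) *the method is convergent on every closed ball in $U$;*

(ii) *the method is uniformly stable on every closed ball in $U$;*

(iii) *$f$ is the sum of a continuous affine function and half the square of an equivalent Hilbert norm.*

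*In particular, if $X$ is not isomorphic to a Hilbert space, then no Legendre function on $X$ satisfies* (i) *or* (ii).

**Proof.** Theorem 3 shows that (iii) implies (i) and (ii). Conversely, if (i) or (ii) holds, Theorem 2 shows that $f$ is quadratic on every ball in $U$, and hence on the connected set $U$.

By convexity and lower semicontinuity, $f$ agrees with the same polynomial on $\operatorname{cl}U$, so it has subgradients there. Since $\operatorname{dom}\partial f=U$, we get $U=X$.

The range of $\nabla f$ is open, so $L$ is onto, and $L$ is injective by strict convexity. Thus $L$ is an isomorphism. The inequality $\|Lx\|^2\le\|L\|\langle Lx,x\rangle$ then shows that $\langle Lx,x\rangle^{1/2}$ is an equivalent Hilbert norm. □
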